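\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}

\title{On the Binary-Source Information Bottleneck with a Soft Markov Constraint: A Sharp Cardinality Threshold at $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Chen showed that the information bottleneck with a binary source $X$ and a finite target $Y$ always has a binary optimal representation $U$. We determine how far the Markov constraint in their theorem can be relaxed. If it is replaced by a penalty $\kappa I(U;Y|X)$ with $\kappa>1$, then a binary $U$ remains optimal for every such source and every rate if and only if $\kappa\geq4/3$. Below this threshold, some erasure source needs at least three symbols. As $\kappa\downarrow1$, the worst-case number of symbols over all finite targets has order exactly $1/(\kappa-1)$. We also determine the pairs of Gray--Wyner weights in $(0,1)^2$ for which a binary auxiliary variable is optimal whenever the first source is binary. The binary bound comes from a differential inequality for the maximal correlation, and the large examples come from Gaussian quadrature.
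\end{abstract}

\section{Introduction}

For a pair $(X,Y)$ on finite alphabets, the information bottleneck (IB) \cite{tpb} is the problem
\[
F(R)=\max\{I(U;Y): U\leftrightarrow X\leftrightarrow Y,\ I(U;X)\leq R\}.
\]
Witsenhausen and Wyner \cite{ww} proved that $|\mathcal X|+1$ symbols are enough for $U$, and Benger, Asoodeh and Chen \cite{bac} showed that all of them can be needed when $|\mathcal X|\geq3$. Tang and Chen \cite{tc} recently proved that two symbols are enough when $X$ is binary, however large $\mathcal Y$ is.

Their proof uses the Markov chain to describe each symbol of $U$ by a single number. We ask how much of this constraint the conclusion needs. Let $U$ have an arbitrary joint distribution with $(X,Y)$, and for $\kappa>1$ put
\begin{equation}\label{eq:F}
F_\kappa(R)=\max\{I(U;Y)-\kappa I(U;Y|X): I(U;X)\leq R\}.
\end{equation}
Such soft Markov constraints were introduced by Oohama \cite{oohama} and developed by Tyagi and Watanabe \cite{tw} to prove strong converses. The IB is the limit $\kappa\to\infty$. A symbol of $U$ is now a distribution on $\mathcal X\times\mathcal Y$, so the support lemma \cite{ek} gives only $|\mathcal U|\leq|\mathcal X||\mathcal Y|+1$. Bounds of this size also appear in work on IB coding exponents \cite{wj}.

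The Lagrangian of \eqref{eq:F} is a weighted sum rate of the Gray--Wyner network \cite{gw}; see \cite{watanabe} for the connection between that network and coding with a helper. Yu \cite{yu} evaluated the Gray--Wyner region of the doubly symmetric binary source. For erasure sources, ternary auxiliary variables arise in Wyner's common information \cite{cuff}. Closest to our threshold is the work of Nair and Wang \cite{nw}, who determined when the correlation bound for hypercontractivity is tight for the erasure channel with uniform input. In the parameters used below, their condition reads $r\leq2p+2$. We show that this condition governs cardinality for all binary sources and all finite targets, with no symmetry assumption.

For binary $X$, finite $Y$ and $\kappa>1$, our results are the following.
\begin{itemize}[leftmargin=*]
\item If $\kappa\geq4/3$, a binary $U$ attains \eqref{eq:F} for every source and every rate. For each smaller $\kappa$, this fails for some erasure source and some rate.
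\item The worst-case number of symbols is of order $\kappa/(\kappa-1)$. In particular, it is bounded independently of $|\mathcal Y|$ for each $\kappa$, and it diverges as $\kappa\downarrow1$.
\item For $\lambda_1,\lambda_2\in(0,1)$, the Gray--Wyner sum rate $R_0+\lambda_1R_1+\lambda_2R_2$ is minimized by a binary $U$ for every source if and only if $\lambda_2\leq(2+\lambda_1)/(2+2\lambda_1)$.
\end{itemize}

We identify the symbols of an optimal $U$ with the directions in which a nonnegative matrix attains its $\ell_p\to\ell_r$ norm. Between any two such directions, a certain maximal correlation takes a prescribed value at least twice. The upper bounds limit how often this can happen. The lower bounds construct matrices with many extremal directions.

Section~\ref{sec:setup} gives the precise statements and Section~\ref{sec:prelim} records three standard tools. The proofs occupy Section~\ref{sec:proof}, and Section~\ref{sec:disc} returns to the classical IB.

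\section{Problem Setup and Main Results}\label{sec:setup}

Logarithms are natural, $\logit m=\log\frac m{1-m}$, and $C$ denotes absolute constants.
\begin{itemize}
\item A \emph{source} is a distribution $P_{XY}$ with $\mathcal X=\{0,1\}$ and $\mathcal Y$ finite. We may assume that both marginals are positive. An \emph{erasure source} has $X$ uniform and $P_{Y|X}$ a binary erasure channel.
\item The variable $U$ has a finite alphabet. Its \emph{posteriors} are the distinct distributions among the $P_{XY|U=u}$ with $P_U(u)>0$. Merging symbols with equal posteriors changes none of the information quantities below.
\item $M(\kappa)$ is the least $M$ such that \eqref{eq:F} has a maximizer with $|\mathcal U|\leq M$ for every source and every $R\geq0$.
\item For $1<p<r<\infty$, let
\[
J(U)=I(U;X,Y)+\tfrac1pH(X|U)+\big(1-\tfrac1r\big)H(Y|U).
\]
\end{itemize}
All these information quantities are averages of continuous functions of the posterior. Hence the extrema are attained, by Carath\'eodory's theorem, and $F_\kappa$ is concave.

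\begin{theorem}\label{thm:main}
Let $\kappa>1$ and $r=\kappa/(\kappa-1)$.
\begin{enumerate}[label=(\alph*)]
\item $M(\kappa)=2$ if and only if $\kappa\geq4/3$. If $\kappa<4/3$, there are an erasure source and a rate for which every maximizer has at least three symbols.
\item $r/7<M(\kappa)\leq8r+C\sqrt r\log r$.
\end{enumerate}
\end{theorem}

We deduce this from a statement about the Gray--Wyner functional $J$.

\begin{theorem}\label{thm:gw}
Let $1<p<r<\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $r\leq2p+2$, then for every source, every minimizer of $J$ has at most two posteriors.
\item If $r>2p+2$, there is an erasure source for which every minimizer has at least three posteriors.
\item If $p=2$, $r\geq14$ and $k=\lfloor r/7\rfloor+1$, there is a source of full support with $|\mathcal Y|=k$ for which every minimizer has exactly $k$ posteriors.
\item For every source, every minimizer has at most $8r+C\sqrt r\log r$ posteriors.
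\end{enumerate}
\end{theorem}

The weights $(\lambda_1,\lambda_2)=(1/p,1-1/r)$ cover all pairs in $(0,1)^2$ with $\lambda_1+\lambda_2>1$, and $r\leq2p+2$ is equivalent to $\lambda_2\leq(2+\lambda_1)/(2+2\lambda_1)$. When $\lambda_1+\lambda_2\leq1$, this inequality holds automatically, and a constant $U$ is optimal because $I(U;X,Y)\geq\max\{I(U;X),I(U;Y)\}$.

\section{Preliminaries}\label{sec:prelim}

\begin{lemma}[{Gaussian quadrature \cite[Chapter 1]{gautschi}}]\label{lem:gauss}
Let $Z$ have an even density and $\E Z^{2k}<\infty$. Its monic orthogonal polynomials satisfy $\Pi_{j+1}=z\Pi_j-\beta_j\Pi_{j-1}$ with $\beta_j>0$ for $1\leq j<k$. The zeros $z_1,\dots,z_k$ of $\Pi_k$ are real and distinct. They are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{\beta_j}$. There are $w_y>0$ such that $\E\phi(Z)=\sum_yw_y\phi(z_y)$ for all polynomials $\phi$ of degree less than $2k$.
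\end{lemma}

\begin{lemma}[{Blaschke bound \cite[Chapter II]{garnett}}]\label{lem:blaschke}
Let $G$ be analytic with $|G|\leq1$ on the right half-plane, and let $\omega_1,\dots,\omega_N>0$ be distinct zeros of $G$. Then $|G(\omega_0)|\leq\prod_j|\omega_j-\omega_0|/(\omega_j+\omega_0)$ for every $\omega_0>0$.
\end{lemma}

\begin{lemma}\label{lem:indep}
Let $z_1,\dots,z_k\in[-1,1]$ be distinct, let $t_1,\dots,t_k\in(-1,1)$ be distinct, and let $r>k-2$. Then the matrix $\big((1+z_yt_i)^r\big)_{i,y}$ is invertible.
\end{lemma}

\begin{proof}
We use the usual Rolle argument to show that a nontrivial combination $\sum_yc_y(1+z_yt)^r$ has at most $k-1$ zeros in $(-1,1)$. This is clear if only $c_k$ is nonzero. Otherwise, divide by $(1+z_kt)^r$ and differentiate. The result is a nonvanishing factor times $\sum_{y<k}c_y(z_y-z_k)(1+z_yt)^{r-1}$, which has at most $k-2$ zeros by induction.
\end{proof}

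\section{Proof of Theorems \ref{thm:main} and \ref{thm:gw}}\label{sec:proof}

\subsection{Step 1: Reduction to Contact Points}

Let $A$ be a nonnegative $2\times|\mathcal Y|$ matrix with no zero row or column, and write $a_y=A(0,y)$ and $b_y=A(1,y)$. For a nonzero vector $f=(f_0,f_1)\geq0$, define
\[
\ell_y=a_yf_0+b_yf_1,\qquad S(f)=\sum_y\ell_y^r,\qquad Q^f(x,y)=\frac{A(x,y)f_x\ell_y^{r-1}}{S(f)}.
\]
Call $A$ \emph{admissible} if $S(f)\leq\|f\|_p^r$ for all such $f$. A \emph{contact point} is an $f$ with $S(f)=\|f\|_p=1$. For distributions $Q$ on the support of $A$, put
\[
\Phi(Q)=-H(Q)+\tfrac1pH(Q_X)+\big(1-\tfrac1r\big)H(Q_Y),\qquad \psi(Q)=\Phi(Q)-\sum Q\log A.
\]
The next lemma is the known duality between entropy inequalities and norm inequalities \cite{cc,nair}. We include its proof because we need the equality cases.

\begin{lemma}\label{lem:dual}
We have $\psi\geq0$ if and only if $A$ is admissible. In that case, $f\mapsto Q^f$ is a bijection from the contact points to the zeros of $\psi$, and $Q^f_X=(f_0^p,f_1^p)$ at every contact point.
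\end{lemma}

\begin{proof}
Given $Q$, set $f=Q_X^{1/p}$. The log-sum inequality and H\"older's inequality give
\[
\psi(Q)=\sum_{x,y}Q(x,y)\log\frac{Q(x,y)}{A(x,y)f_xQ_Y(y)^{1-1/r}}\geq-\log\sum_y\ell_yQ_Y(y)^{1-1/r}\geq-\frac1r\log S(f).
\]
Equality in both forces $Q=Q^f$. Conversely, if $\|f\|_p=1$, substitution gives
\[
\psi(Q^f)=-\tfrac1r\log S(f)-\tfrac1pD\big(Q^f_X\,\|\,(f_0^p,f_1^p)\big).
\]
These two displays imply all the assertions.
\end{proof}

Now $J(U)=H(X,Y)+\sum_uP_U(u)\Phi(P_{XY|U=u})$. The source $P_{XY}$ lies in the relative interior of the simplex on its own support. The lower convex envelope of $\Phi$ on that simplex therefore has a supporting affine function at $P_{XY}$, which we write as $\sum Q\log A$. Then $\psi\geq0$, and $\psi$ averages to zero over the posteriors of any minimizer. We obtain the first of the following facts; the second is immediate from $\psi\geq0$.
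\begin{enumerate}[label=(R\arabic*)]
\item For every source there is an admissible $A$ such that all posteriors of all minimizers have the form $Q^f$ with $f$ a contact point.
\item Suppose $A$ is admissible and $P_{XY}$ is a mixture of the $Q^f$ at its contact points. Then $U$ minimizes $J$ if and only if all its posteriors are among these $Q^f$.
\end{enumerate}

Fix an admissible $A$. If $a_yb_y=0$ for all $y$, then on $\|f\|_p=1$ the function $S$ is strictly convex in $f_1^p$. Only $(1,0)$ and $(0,1)$ can then be contact points. We may therefore assume that some $a_yb_y>0$.

In this case $S(1,\varepsilon)\geq S(1,0)+c\varepsilon$ for some $c>0$, whereas $\|(1,\varepsilon)\|_p^r=1+O(\varepsilon^p)$. So $(1,0)$ is not a contact point, and neither is $(0,1)$. Parametrize the other directions by $(1,e^\tau)$. The contact points are the zeros of
\[
\Lambda(\tau)=\tfrac1r\log S(1,e^\tau)-\tfrac1p\log(1+e^{p\tau})\leq0.
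\]
This function is real analytic with negative limits at $\pm\infty$, so there are finitely many contact points.

\subsection{Step 2: Evolution of the Maximal Correlation}

From now on, write $\ell_y=a_y+b_ye^\tau$, $S=\sum_y\ell_y^r$ and $\pi_y=b_ye^\tau/\ell_y$. Let $\E$ denote expectation with weights $\ell_y^r/S$, and set
\[
m=\E\pi,\qquad v=m(1-m),\qquad \rho=\frac{\Var\pi}{v},\qquad \eta=1+(r-1)\rho,\qquad \zeta=r-1-\eta.
\]
Thus $\rho$ is the squared maximal correlation under $Q^f$. It plays the role of the curvature ratio in \cite{tc}.

We have $(\log\ell_y)'=\pi_y$, $\pi_y'=\pi_y(1-\pi_y)$ and $\E[\pi(1-\pi)]=(1-\rho)v$. Hence
\begin{equation}\label{eq:m}
m'=(1-\rho)v+r\rho v=\eta v,\qquad\text{that is,}\qquad(\logit m)'=\eta.
\end{equation}
Since $\Lambda'=m-e^{p\tau}/(1+e^{p\tau})$, the critical points of $\Lambda$ are the zeros of $\logit m-p\tau$. Two contact points are critical points and have another critical point between them. By Rolle's theorem,
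\begin{equation}\label{eq:rolle}
\text{$\eta=p$ has at least two solutions strictly between any two contact points.}
\end{equation}
If $A$ has rank one, then $\eta\equiv1$ and there is at most one contact point. We therefore assume that $A$ has rank two, so that $0<\rho<1$.

Let $\tilde m$ and $\tilde v$ be the mean and variance of $\pi$ under weights proportional to $\ell_y^r\pi_y(1-\pi_y)=e^\tau a_yb_y\ell_y^{r-2}$. Define $n$ and $\delta$ by
\[
\tilde m=(1-\rho)m+\rho n,\qquad \delta=rm+(r-2)n-(r-1).
\]
The numbers $m,\rho,1-n$ are the first three canonical moments of $\pi$ \cite{ds}.

\begin{lemma}\label{lem:ode}
We have $0\leq\tilde v\leq\rho n(1-n)$, and in particular $0\leq n\leq1$. Moreover,
\begin{equation}\label{eq:ode}
\rho'=-\rho(1-\rho)\delta,\qquad n'=-\zeta n(1-n)+(r-3)\frac{\tilde v}{\rho}.
\end{equation}
\end{lemma}

\begin{proof}
The definition of $n$ gives
\begin{equation}\label{eq:mt}
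\tilde m(1-\tilde m)=(1-\rho)v+\rho n(1-n)+\rho(1-\rho)(n-m)^2.
\end{equation}
Let $T=\pi(1-\pi)$ and $V=\E T=(1-\rho)v$. Then
\[
\E T^2=V\big(\tilde m(1-\tilde m)-\tilde v\big),\qquad \Cov(T,\pi)=V\rho(n-m).
\]
The Cauchy--Schwarz inequality $\E T^2\geq V^2+\Cov(T,\pi)^2/(\rho v)$, combined with \eqref{eq:mt}, is exactly $\tilde v\leq\rho n(1-n)$.

Since $V=e^\tau\sum_ya_yb_y\ell_y^{r-2}/S$ and $1-\rho=V/v$,
\[
(\log(1-\rho))'=1+(r-2)\tilde m-rm-(1-2m)\eta=\rho\delta.
\]
This is the first equation in \eqref{eq:ode}. The calculation in \eqref{eq:m}, with $r-2$ in place of $r$, gives $\tilde m'=\tilde m(1-\tilde m)+(r-3)\tilde v$. Therefore
\begin{align*}
\rho n'&=\tilde m'-(1-\rho)m'-(n-m)\rho'\\
&=\rho n(1-n)+(r-3)\tilde v+\rho(1-\rho)\big[(n-m)(n-m+\delta)-(r-1)v\big].
\end{align*}
As $n-m+\delta=(r-1)(n+m-1)$, the bracket equals $-(r-1)n(1-n)$. The second equation follows from $1-(r-1)(1-\rho)=-\zeta$.
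\end{proof}

\subsection{Step 3: At Most Two Contact Points When $r\leq2p+2$}

Call a function $\Psi$ \emph{single-crossing} if $\Psi(\tau)\geq0$ implies $\Psi(\tau')>0$ for all $\tau'>\tau$.

\begin{lemma}\label{lem:cross}
There is a single-crossing function $\Psi$ that has the same sign as $\delta$ wherever $\eta\geq(r-2)/2$.
\end{lemma}

\begin{proof}
Put $\bar m=2m-1$ and $\bar n=2n-1$, so that $2\delta=r\bar m+(r-2)\bar n$.

\emph{Case 1: $r\leq4$.} Take $\Psi=\delta$. It suffices to show that $\delta'>0$ at every zero of $\delta$. At such a point $|\bar m|\leq|\bar n|$, because $|r-2|\leq r$. Hence $n(1-n)\leq v$. By Lemma~\ref{lem:ode}, $n'=(\eta-\theta)n(1-n)$ for some $\theta$ between $2$ and $r-1$, so
\[
\delta'=r\eta v+(r-2)(\eta-\theta)n(1-n).
\]
If $r\leq2$, then $\theta>0$ gives $\delta'\geq(2r-2)\eta v>0$. If $2<r\leq4$, then $\eta>1$ and $\theta\leq3$ give $\delta'>rv-2(r-2)v\geq0$.

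\emph{Case 2: $r>4$.} Take
\[
\Psi=\alpha\bar m+\bar n,\qquad \alpha=\max\Big\{\frac\zeta\eta,\frac r{r-2}\Big\}\in(1,r).
\]
Where $\eta\geq(r-2)/2$, we have $\alpha=r/(r-2)$ and $\Psi=2\delta/(r-2)$, as required. The functions $\alpha$ and $\Psi$ are locally Lipschitz. With $\zeta_+=\max\{\zeta,0\}$, equations \eqref{eq:m} and \eqref{eq:ode} give
\[
2\bar m'=\eta(1-\bar m^2),\qquad 2\bar n'\geq-\zeta_+(1-\bar n^2).
\]
Substituting $\bar n=\Psi-\alpha\bar m$, we find that almost everywhere
\begin{equation}\label{eq:Psi}
2\Psi'\geq2\alpha'\bar m+(\alpha\eta-\zeta_+)(1-\bar m^2)+\zeta_+(\alpha^2-1)\bar m^2-O_r(|\Psi|).
\end{equation}

On the set $\eta\geq(r-2)/2$, we have $\alpha'=0$ almost everywhere. The next two terms of \eqref{eq:Psi} are nonnegative, and their sum is positive if $\bar m\neq0$.

On the set $\eta<(r-2)/2$, we have $\alpha=\zeta/\eta$ and $\zeta-\eta>1$. Furthermore,
\[
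\alpha'=\frac{(\eta-1)(\zeta+1)}{\eta^2}\,\delta,\qquad
2\delta=-\frac{(r-1)(\zeta-\eta-1)}{\eta}\,\bar m+(r-2)\Psi.
\]
So \eqref{eq:Psi} becomes
\[
2\Psi'\geq\frac{(r-1)\bar m^2}{\eta^3}\Big[\eta\zeta(\zeta-\eta)-(\eta-1)(\zeta+1)(\zeta-\eta-1)\Big]-O_r(|\Psi|).
\]
The bracket is positive, since $0<(\eta-1)(\zeta+1)<\eta\zeta$.

By \eqref{eq:m}, $\bar m$ vanishes only once. Thus $\Psi'>-c|\Psi|$ almost everywhere, for a constant $c=c(r)$. It follows that $\Psi(\tau)\exp\big(c\int_0^\tau\operatorname{sgn}\Psi\big)$ is strictly increasing, so $\Psi$ is single-crossing.
\end{proof}

Let $r\leq2p+2$, and suppose $\eta=p$ at three points $\tau_1<\tau_2<\tau_3$. Wherever $\eta\geq p$, the derivative $\eta'$ has the sign of $-\Psi$.

If $\Psi(\tau_2)\geq0$, then $\Psi>0$ on $(\tau_2,\tau_3]$. The maximum of $\eta$ on $[\tau_2,\tau_3]$ is attained at some point of $(\tau_2,\tau_3]$. There $\eta\geq p$ and $\eta'\geq0$, a contradiction. If $\Psi(\tau_2)<0$, then $\Psi<0$ on $[\tau_1,\tau_2)$. The maximum of $\eta$ on $[\tau_1,\tau_2]$ is attained at a point of $[\tau_1,\tau_2)$, where $\eta\geq p$ and $\eta'\leq0$, again a contradiction.

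Hence $\eta=p$ has at most two solutions. By \eqref{eq:rolle} there are at most two contact points, and (R1) proves Theorem~\ref{thm:gw}(a).

\subsection{Step 4: An Erasure Source That Needs Three Symbols}

Both lower bounds use the following coordinates. Given distinct $z_y\in[-1,1]$ and weights $w_y>0$, set
\[
(a_y,b_y)=2^{1/p-1}w_y^{1/r}(1-z_y,\,1+z_y).
\]
Write $Q^t$ for $Q^f$ with $f\propto(1-t,1+t)$, and let $B_q(t)=\frac12\big[(1+t)^q+(1-t)^q\big]$. Then $A$ is admissible if and only if
\begin{equation}\label{eq:g}
g(t):=B_p(t)^{r/p}-\sum_yw_y(1+z_yt)^r\geq0\qquad\text{on }[-1,1].
\end{equation}
The contact points are the zeros of $g$, and $Q^t_Y(y)\propto w_y(1+z_yt)^r$.

Let $r>2p+2$. Expansion at $t=0$ gives
\[
\Gamma(t):=\frac{B_p(t)^{r/p}-1}{B_r(t)-1}=\frac{p-1}{r-1}\Big[1+\frac{(r-p)(2p+2-r)}{12}\,t^2+O(t^4)\Big].
\]
The sign change of the $t^2$ coefficient is the erasure-channel transition of Nair and Wang \cite{nw}. The function $\Gamma$ is continuous and positive on $[0,1]$, and it drops below $\Gamma(0)<1$ near zero. Its minimum $\theta\in(0,1)$ is therefore attained at some $t^*>0$.

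Choose the nodes $-1,0,1$ with weights $\theta/2,\,1-\theta,\,\theta/2$. Then $g=(B_r-1)(\Gamma-\theta)\geq0$, with zeros at $0$ and $\pm t^*$. By Step 1, the contact set is finite and lies in $(-1,1)$. By Lemma~\ref{lem:indep}, any three of the corresponding $Q^t$ are linearly independent. Define
\[
P_{XY}=(1-\varepsilon)Q^0+\tfrac\varepsilon2\big(Q^{t^*}+Q^{-t^*}\big).
\]
This has the support of $A$ and is invariant under $(x,z)\mapsto(1-x,-z)$, so it is an erasure source.

Consider the segments $[Q^t,Q^{t'}]$ with $t,t'$ nonzero contact points. There are finitely many of them and all avoid $Q^0$, so they avoid $P_{XY}$ for small $\varepsilon>0$. On a segment $[Q^0,Q^t]$, only $Q^0$ has a uniform $X$-marginal, by Lemma~\ref{lem:dual}. Also $P_{XY}\neq Q^0$, by linear independence. Thus $P_{XY}$ is not a mixture of two of the $Q^t$ at contact points, and (R2) proves Theorem~\ref{thm:gw}(b).

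\subsection{Step 5: Sources That Need Linearly Many Symbols}

Let $p=2$, $r\geq14$ and $k=\lfloor r/7\rfloor+1$, so that $2k<r$. Let $Z$ have density proportional to $(1+z^2)^{-r/2-1}$. The substitution $z=\tan\varphi$ and the $\pi$-periodicity of $|\cos\varphi|^r$ give
\begin{equation}\label{eq:student}
\E|1+Zt|^r=(1+t^2)^{r/2}=B_2(t)^{r/2}.
\end{equation}
Take the nodes $z_y$ and weights $w_y$ of Lemma~\ref{lem:gauss}.

\paragraph{The nodes lie in $(-1,1)$.} The operator $\phi\mapsto(1+z^2)\phi''-rz\phi'$ does not raise degrees. Integration by parts shows that it is symmetric under the law of $Z$ on polynomials of degree at most $k$. Each $\Pi_j$ with $j\leq k$ is therefore an eigenfunction. Comparing coefficients gives
\[
\Pi_j=z^j-\frac{j(j-1)}{2(r+3-2j)}z^{j-2}+\cdots,\qquad\text{and so}\qquad
\beta_j=\frac{j(r+2-j)}{(r+2-2j)^2-1}.
\]
The inequality $\beta_j<1/4$ is equivalent to $2(r+2-2j)^2>(r+2)^2+1$, which holds for $j\leq r/7$. Gershgorin's theorem now gives $|z_y|<1$.

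\paragraph{There is one contact point, of order $2k$.} Fix $t\in[-1,1]\setminus\{0\}$ and let $\phi(z)=|1+zt|^r$. The derivative $\phi^{(2k)}$ is continuous and nonnegative on $\mathbb R$, and positive on $(-1,1)$. Let $\hat\phi$ be the polynomial of degree less than $2k$ that matches $\phi$ and $\phi'$ at the nodes. By the Hermite remainder formula, $\phi\geq\hat\phi$ everywhere, with strict inequality on $(-1,1)$ away from the nodes. Using \eqref{eq:student} and the exactness of the quadrature,
\[
g(t)=\E\big[\phi(Z)-\hat\phi(Z)\big]>0.
\]
Since $\E|Z|^r<\infty$, we may differentiate \eqref{eq:student} under the expectation. For $j\leq2k$,
\begin{equation}\label{eq:taylor}
\frac{g^{(j)}(0)}{j!}=\binom rj\Big(\E Z^j-\sum_yw_yz_y^j\Big).
\end{equation}
This vanishes for $j<2k$ and equals $\binom r{2k}\E\,\Pi_k(Z)^2>0$ for $j=2k$. Hence $g(t)/t^{2k}$ extends to a positive continuous function on $[-1,1]$.

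\paragraph{Splitting the contact point.} Let $(t_1,\dots,t_{2k})=(\varepsilon,\varepsilon,2\varepsilon,2\varepsilon,\dots,k\varepsilon,k\varepsilon)$. Regard the $2k$ weights and nodes in \eqref{eq:g} as unknowns, and impose the divided-difference equations
\[
g[t_1,\dots,t_j]=0,\qquad j=1,\dots,2k.
\]
They are smooth in $(w,z,\varepsilon)$. At $\varepsilon=0$ their left sides are given by \eqref{eq:taylor}, so the Gaussian rule solves them. Up to nonzero row and column factors, the Jacobian in $(w,z)$ is a confluent Vandermonde matrix with distinct nodes, which is invertible. The implicit function theorem gives a nearby solution for small $\varepsilon>0$, still with positive weights and distinct nodes in $(-1,1)$. By Newton's interpolation formula, this solution satisfies
\[
g(t)=g[t_1,\dots,t_{2k},t]\prod_{i=1}^k(t-i\varepsilon)^2.
\]
As $\varepsilon\to0$, the first factor converges uniformly on $[-1,1]$ to the positive function found above. For small $\varepsilon>0$, the matrix $A$ is therefore admissible and its contact points are exactly $\varepsilon,2\varepsilon,\dots,k\varepsilon$.

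The $Q^{i\varepsilon}$ have full support, and they are linearly independent by Lemma~\ref{lem:indep}. Their average has only one representation as a mixture of them, and it uses all $k$. Taking this average as the source, (R2) proves Theorem~\ref{thm:gw}(c).

\subsection{Step 6: A Linear Upper Bound}

We return to the setting of Step 2. By Step 3, we may assume $r>2p+2$. Then $r>4$ and $\rho_*:=(p-1)/(r-1)<1/2$. Put $\xi=\logit\rho-\logit\rho_*$, whose zeros are the solutions of $\eta=p$. By \eqref{eq:m} and Lemma~\ref{lem:ode},
\begin{equation}\label{eq:rates}
\xi'=-\delta\geq1-rm,\qquad |(\log\rho)'|\leq r,\qquad 1\leq(\logit m)'\leq r.
\end{equation}

Translate $\tau$, rescaling the $b_y$, so that $m(0)=1/2$. Then $m(\tau)\leq e^\tau$ for $\tau\leq0$. Define $\tau_\pm$ by $m(\tau_-)=1-m(\tau_+)=1/(2r)$, so that $|\tau_\pm|\leq\log2r$. On $(-\infty,\tau_-]$ we have $\xi'\geq1/2$, so by \eqref{eq:rolle} this half-line contains at most one contact point. Exchanging the rows of $A$ gives the same conclusion for $[\tau_+,\infty)$.

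Let $\sigma_1<\sigma_2$ be the first and last contact points in $[\tau_-,\tau_+]$; if there are fewer than two, we are done. Let $\gamma=\min\{\sigma_2,0\}$. We claim that the number $N$ of zeros of $\xi$ in $[\sigma_1,\gamma]$ satisfies
\begin{equation}\label{eq:N}
N\leq8r+C\sqrt r\log r.
\end{equation}
Exchanging the rows gives the same bound on $[\sigma_1,\sigma_2]\cap[0,\infty)$. By \eqref{eq:rolle}, $j$ contact points produce at least $2j-2$ zeros. So \eqref{eq:N} and (R1) imply Theorem~\ref{thm:gw}(d). To prove \eqref{eq:N}, assume $\sigma_1\leq\gamma$.

\paragraph{A base point.} Let $\tau_0$ be the largest $\tau\leq\sigma_1$ with $|\xi(\tau)|\geq1/r$. Since $\xi$ increases by at least $2/r$ on $[\tau_--4/r,\tau_-]$, we have $\tau_0\geq\tau_--4/r$. Consequently,
\begin{equation}\label{eq:base}
\tau_0\geq-\log(2er),\qquad m(\tau_0)\geq e^{-4}/(2r).
\end{equation}
On $(\tau_0,\sigma_1]$ we have $\rho\leq e\rho_*$. Since $\logit m-p\tau$ has equal values at $\sigma_1$ and $\sigma_2$, the average of $\rho$ over $[\sigma_1,\sigma_2]$ is $\rho_*$. By \eqref{eq:rates}, each $\tau$ in that interval lies in a subinterval of length $\min\{\sigma_2-\sigma_1,1/r\}$ on which $\rho\geq\rho(\tau)/e$. Hence
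\begin{equation}\label{eq:rho}
\rho\leq2er\log(2r)\,\rho_*\qquad\text{on }(\tau_0,\gamma].
\end{equation}

\paragraph{A growth estimate.} Define
\begin{align*}
\Delta&=S^2v\rho=e^{2\tau}\sum_{y<y'}(a_yb_{y'}-a_{y'}b_y)^2\ell_y^{r-2}\ell_{y'}^{r-2},\\
\Theta&=S^2v(1-\rho)=e^\tau\sum_{y,y'}a_yb_y\ell_y^{r-2}\ell_{y'}^r,
\end{align*}
and $K_\pm=(1-\rho_*)\Delta\pm\rho_*\Theta$. Then $K_-/K_+=\tanh(\xi/2)$, so $K_+(\tau_0)\leq3r|K_-(\tau_0)|$. The displayed sums show that $0\leq(\log K_+)'\leq2r$. Also,
\[
K_+=S^2v\big[\rho_*+(1-2\rho_*)\rho\big].
\]
Between $\tau_0$ and any $\tau\in[\tau_0,\gamma]$, both $v$ and the bracket grow by a factor of at most $r^C$, by \eqref{eq:base} and \eqref{eq:rho}. Over the same range, $\log S^2$ grows by $2r\int_{\tau_0}^\tau m\leq2re^{\tau-\gamma}$. To the left of $\tau_0$ we use monotonicity of $K_+$, and to the right of $\gamma$ we use $(\log K_+)'\leq2r$. Since $2\log(1+e^x)$ is at least $e^x$ for $x\leq0$ and at least $1+x$ for $x\geq0$, there is an absolute constant $C_0$ such that
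\begin{equation}\label{eq:growth}
K_+(\tau)\leq r^{C_0}|K_-(\tau_0)|\,(1+e^{\tau-\gamma})^{4r}\qquad\text{for all }\tau\in\mathbb R.
\end{equation}

\paragraph{Counting zeros.} Substitute $e^\tau=e^\gamma\omega^2$. For $\operatorname{Re}\omega>0$, no $\ell_y$ lies in $(-\infty,0]$, so $K_-$ extends analytically in $\omega$. Since $r>2$, its modulus is at most $K_+(\gamma+2\log|\omega|)$. Moreover, $|1+\omega|^2\geq1+|\omega|^2$. By \eqref{eq:growth},
\[
G(\omega)=\frac{K_-(\gamma+2\log\omega)}{r^{C_0}K_-(\tau_0)(1+\omega)^{8r}}
\]
satisfies $|G|\leq1$ on the right half-plane. Let $\omega_0=e^{(\tau_0-\gamma)/2}$. The zeros being counted lie in $(\omega_0,1]$, so Lemma~\ref{lem:blaschke} gives
\[
r^{-C_0}e^{-8r\omega_0}\leq|G(\omega_0)|\leq e^{-N\omega_0}.
\]
Thus $N\leq8r+C_0\omega_0^{-1}\log r$. By \eqref{eq:base}, $\omega_0\geq(2er)^{-1/2}$, and \eqref{eq:N} follows. This finishes the proof of Theorem~\ref{thm:gw}. \hfill$\blacksquare$

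\subsection{Step 7: Restoring the Rate Constraint}

Let $L(U)=I(U;Y)-\kappa I(U;Y|X)$ and $r=\kappa/(\kappa-1)$. For $s\in(0,1)$, put $p=\kappa/(\kappa-s)$, which ranges over $(1,r)$. The chain rule gives
\begin{equation}\label{eq:lag}
L(U)-sI(U;X)=(\kappa-s)H(X)+H(Y)-\kappa J(U).
\end{equation}

\paragraph{Lower bounds.} Take a source from Theorem~\ref{thm:gw}(b) or (c), let $U^*$ minimize $J$, and set $R=I(U^*;X)$. By \eqref{eq:lag}, every maximizer of \eqref{eq:F} at this rate also minimizes $J$. If $\kappa<4/3$, then $r>4$, and any $p\in(1,(r-2)/2)$ yields an erasure source that needs at least three symbols. If $r\geq14$, the choice $p=2$ yields $M(\kappa)>r/7$. Finally, $M(\kappa)\geq2$ always, as $Y=X$ shows, and this covers $r<14$.

\paragraph{Upper bounds.} The chain rule also gives
\begin{align}
L(U)&=I(X;Y)-I(X;Y|U)-(\kappa-1)I(U;Y|X)\label{eq:L0}\\
&=I(U;X)-I(U;X|Y)-(\kappa-1)I(U;Y|X).\label{eq:L1}
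\end{align}
Hence $0\leq F_\kappa(R)\leq R$, and a constant $U$ is optimal at $R=0$. For $R>0$, the concave nondecreasing function $F_\kappa$ has a supergradient $s\in[0,1]$ at $R$. Any maximizer $U^*$ of \eqref{eq:F} then maximizes $L(U)-sI(U;X)$ over all $U$.

\emph{Case 1: $0<s<1$.} By \eqref{eq:lag}, $U^*$ minimizes $J$. After equal posteriors are merged, it satisfies the bound of Theorem~\ref{thm:gw}(d). If $\kappa\geq4/3$, then $r\leq4<2p+2$, and at most two symbols remain.

\emph{Case 2: $s=0$.} Here $L(U^*)\geq L(X)=I(X;Y)$, so \eqref{eq:L0} gives $I(X;Y|U^*)=I(U^*;Y|X)=0$. If some symbol of $U^*$ occurs with both values of $X$, the two rows of $P_{Y|X}$ coincide and a constant $U$ is optimal. Otherwise $R\geq H(X)$, and $U=X$ is optimal.

\emph{Case 3: $s=1$.} Here $F_\kappa(R)=R$, so \eqref{eq:L1} gives $I(U^*;X)=R$ and $I(U^*;X|Y)=I(U^*;Y|X)=0$. If some $y$ occurred with both values of $X$, then $U^*$ would be independent of $X$, contrary to $R>0$. Thus $X$ is a function of $Y$. Passing $X$ through a binary symmetric channel chosen so that $I(U;X)=R$ gives a binary $U$ with $L(U)=R$.

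This proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Discussion and Conclusion}\label{sec:disc}

For a binary source, two symbols remain enough under a Markov penalty of weight $4/3$, and under no smaller weight $\kappa>1$. This contains the theorem of Tang and Chen \cite{tc}. Indeed, binary maximizers $U_\kappa$ of \eqref{eq:F} satisfy $I(U_\kappa;Y)\geq F(R)$ and $I(U_\kappa;Y|X)\leq(\log2)/\kappa$. Any limit point as $\kappa\to\infty$ is therefore a binary maximizer of the IB.

The result does not hold merely because a large penalty enforces the Markov chain. For a source of full support, Step 1 gives $Q^f(y|x)\propto A(x,y)\ell_y^{r-1}$. If these conditional distributions agreed at two contact points, $A$ would have rank one, and then it would have at most one contact point. So every minimizer of $J$ with more than one posterior violates the Markov chain.

Our bounds determine the order of $M(\kappa)$ but leave a gap between the constants $1/7$ and $8$. We do not know whether $(\kappa-1)M(\kappa)$ converges as $\kappa\downarrow1$, or at which penalty a fourth symbol first becomes necessary.

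\end{document}
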